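# Strong Discriminators Cancel the Benefit of Physics in Wasserstein Generative Adversarial Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much the physics-informed term of a Wasserstein generative adversarial network reduces the need for data, and how the answer depends on the discriminator. A random solution of a smoothing partial differential equation has $d\ge2$ variables and $r$ components. Each of $n$ independent realizations is read at one random interior point. With all 1-Lipschitz discriminators, or with GroupSort networks of depth at least $Cn$, we prove that the worst-case Wasserstein error is of exact order $n^{-1/(d+r)}$. This is the rate of the raw empirical measure, so the equation brings no gain. With suitably smaller GroupSort classes, the same method learns the pointwise laws of the solution at the rate $n^{-(d+2)/(4d+2r)}\vee n^{-1/r}$, up to logarithms, and no estimator does better. The exponent is at least $1/4$ for every $d$ when $r\le4$. The results cover the Laplace, heat and viscous Burgers equations, and the random solution need not have a density or a finite-dimensional parametrization.

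## 1 Introduction

Neural networks have become a common tool for solving partial differential equations (PDEs). Physics-informed neural networks (PINNs) fit observations while penalizing the residual of the equation [19]. For random solutions, Yang and Perdikaris [28] gave the network a latent input and trained it adversarially. Gao and Ng [10] combined PINNs with Wasserstein GANs (WGANs) [2] whose discriminators are norm-constrained GroupSort networks [1, 25]. They called the model WGAN-PINNs and bounded its generalization error.

Two points in [10] motivate our work. First, the physics-informed term accelerates the WGAN in the experiments, which the authors attribute to a narrower function space. Their bounds show no such gain. Second, their main bound improves monotonically with the size of the discriminator. We ask whether these two effects are compatible: *does the equation improve the statistical rate, and does the improvement survive a strong discriminator?* We use the version of the model with interior observations, proposed in [10, Section 3.3.3].

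### 1.1 Convergence Rates in Uncertainty Quantification

The main bound in [10] concerns the loss rather than the laws in the interior, and its sampling term is $n^{-1/(2(d+r))}$. For general scalar conditional laws that are Lipschitz in the Wasserstein distance, Dombry et al. [7] proved that the minimax rate is $n^{-1/(d+2)}$. Further minimax results for conditional distributions are given in [17, 24]. Results that require smooth conditional densities do not apply to our problem, because the laws of a smooth random solution can be atomic or singular.

Minimax rates for physics-informed regression, where the solution is deterministic, are studied by Doumèche [8]. Random affine functions form the random coefficient model, which is classically analyzed through the Radon transform [12]. Lim et al. [15] estimate its mixing law by a sliced Wasserstein method.

Several works show that weak discriminators can be useful. Arora et al. [3] and Bai et al. [4] use small classes to obtain generalization, and Biau et al. [6] discuss the trade-off for GroupSort networks. Stéphanovitch et al. [22] proved that WGANs with suitable discriminators are minimax optimal for smooth push-forward measures. In the other direction, Stanczuk et al. [21] argue that an accurate Wasserstein loss is undesirable. Zhu et al. [30] proved that the plain quadratic Wasserstein projection onto Gaussian laws converges slowly in high dimension. We know of no earlier sharp rate for WGAN-PINNs with either kind of discriminator.

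### 1.2 The Contribution

Put
$$\varepsilon_n=n^{-\frac{d+2}{4d+2r}}\vee n^{-\frac1r}. \tag{1}$$
The first term is the maximum when $r\le4$. Our results are summarized below, with logarithmic factors omitted. All discriminator networks have polylogarithmic width.

| Method | Worst-case error | Result |
|---|---|---|
| GroupSort of depth $n^{(d+r)/(2d+r)}$, $r\le2$ | at most $\varepsilon_n$ | Theorem 1(a) |
| GroupSort with clipped outputs, any $r$ | at most $\varepsilon_n$ | Theorem 1(b) |
| Any estimator | at least $\varepsilon_n$ | Theorem 2 |
| GroupSort of depth $\ge Cn$, or all 1-Lipschitz functions | of order $n^{-1/(d+r)}$ | Theorem 3 |

The worst-case error is therefore not monotone in the size of the discriminator. For the heat and Burgers equations considered in [10], depth $n^{3/5}$ gives error $n^{-2/5}$, while depth $Cn$ gives $n^{-1/3}$. For scalar equations and large $d$, the two exponents tend to $1/4$ and $0$.

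The proofs rest on two facts. A small GroupSort network detects the Wasserstein distance between two random solutions, even though it cannot approximate a general Lipschitz function to the same accuracy. In contrast, the exact Wasserstein distance to the data can prefer a solution with too little randomness, by a margin of the same order as the whole sampling error.

Section 2 describes the model, and Section 3 contains the analysis. Section 4 verifies the assumptions for three equations, and Section 5 concludes. Two proofs are deferred to the appendices.

### 1.3 Some Limitations

We estimate one-point laws in an interior window from observations in that window. We do not treat propagation from boundary data alone. As in [10], the training problem is assumed to be solved nearly globally. We count only real observations, and do not quantify the generator size or the number of synthetic samples. Constants and powers of $\log n$ depend on the dimensions. For $r\ge3$ we prove optimality only with clipping.

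### 1.4 Notations

Throughout, $d\ge2$, $r\ge1$, $D=d+r$, and $n$ is large. Time, if present, is one of the $d$ coordinates. The Euclidean norm is $|\cdot|$, and $Pf=\int f\,dP$. Constants $c,C>0$ may change between lines. They depend only on the dimensions, the equation and the assumptions below. A quantity is *polylogarithmic* if it is at most $C(\log n)^C$, and $A\lesssim B$ means $A\le C(\log n)^CB$. A *dyadic scale* is a number $2^{-j}$ with $j\ge0$ an integer.

## 2 The Generative Adversarial Model with Interior Observations

### 2.1 GroupSort Discriminators

Let $\sigma$ sort each consecutive pair of coordinates. For an even width $W_f$, the class $\mathcal F_{GS}(W_f,D_f)$ consists of the scalar networks
$$w\mapsto V_{D_f}\,\sigma(\cdots\sigma(V_0w+v_0)\cdots)+v_{D_f},\qquad w\in\mathbb R^D.$$
The rows of $V_0$ have Euclidean norm at most one, and the rows of the other matrices have $\ell^1$ norm at most one. These functions are 1-Lipschitz. The class is closed under negation and increases with $W_f$ and $D_f$.

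We construct networks as *register programs*. Such a program has $S$ real registers, initialized with 1-Lipschitz affine functions of $w$. An instruction overwrites one register by $\max(\ell_1,\ell_2)$ or $\min(\ell_1,\ell_2)$. Here $\ell_1,\ell_2$ are affine in the registers, with coefficient vectors of $\ell^1$ norm at most one. The output of a program with $T$ instructions belongs to $\mathcal F_{GS}(2S,T+1)$. Indeed, each layer performs one instruction and carries every other register $a$ as a pair $(a,a)$.

For a symmetric class $\mathcal F$ of 1-Lipschitz functions, let
$$d_{\mathcal F}(P,P')=\sup_{f\in\mathcal F}(Pf-P'f)\le\mathbf{Wass}_1(P,P').$$

### 2.2 Random Solutions

Let $\Omega\subset\mathbb R^d$ be a bounded domain containing the closed cube $Q=[-1,1]^d$. We consider an equation $\mathcal Lu=\mathbf b$ in $\Omega$. Its residual at $x$ is a continuous, possibly nonlinear, function of $x\in\bar\Omega$ and finitely many derivatives of $u$ at $x$.

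A *field* is a function that is smooth near $\bar\Omega$ and maps $\bar\Omega$ into $[-\frac12,\frac12]^r$. The size of $Q$ and the bound $\frac12$ are normalizations. A *random solution* $U$ is a random field that satisfies the equation almost surely. Its law is otherwise arbitrary.

For a random function $V$, let $P_V$ be the law of $(X,V(X))$, where $X$ is uniform on $Q$ and independent of $V$. The data are $n$ independent samples from $P_U$, with empirical measure $\hat P_n$. We measure the error in the pointwise laws by
$$\mathcal E(V,V')=2^{-d}\int_Q\mathbf{Wass}_1\big(\mathrm{Law}\,V(x),\mathrm{Law}\,V'(x)\big)\,dx.$$
This satisfies the triangle inequality, and $\mathbf{Wass}_1(P_V,P_{V'})\le\mathcal E(V,V')$.

### 2.3 The WGAN-PINNs Model

A generator is a random field $g(\cdot,z)$ driven by a latent variable $z$. Its loss is
$$\mathrm{Loss}(g)=d_{\mathcal F}(P_g,\hat P_n)+\lambda\mathcal R(g),\qquad \mathcal R(g)=\mathbb E\,|\mathcal Lg(x,z)-\mathbf b(x)|^2,$$
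where $x$ is uniform on $\Omega$ in the second expression.

**Definition 1.** A data-dependent generator $\tilde g$ is *trained* if, whichever random solution produced the data,
$$\mathrm{Loss}(\tilde g)\le\inf_{U'}d_{\mathcal F}(P_{U'},\hat P_n)+\delta,\qquad \delta\ge0,\quad\mathbb E\delta\le n^{-1/2}. \tag{2}$$
The infimum is over all random solutions.

**Remark.** Minimizers over a sufficiently large class of tanh networks are trained. This remains true when the expectations over generator inputs are replaced by sufficiently large sample averages. See Appendix A. None of our bounds deteriorates as the generator class grows.

## 3 Generalization and Convergence

Each of the three theorems uses one of the following assumptions. All three are verified in Section 4.

**Assumption 1 (Smoothing).** There are $C_0$ and $s\ge1$ such that, for every field $u$, some smooth $v:Q\to[-\frac12,\frac12]^r$ satisfies
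$$\|u-v\|_{L^1(Q)}\le C_0\|\mathcal Lu-\mathbf b\|_{L^2(\Omega)},\qquad \|\partial^\alpha v\|_{L^\infty(Q)}\le C_0^{|\alpha|+1}(|\alpha|!)^s\quad\text{for all }\alpha.$$

**Assumption 2 (Enough solutions).** There is a jointly smooth family of fields $u_\theta$ solving the equation, indexed by $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^r$ near $0$, such that at $\theta=0$:

1. the matrix $\partial_{\theta''}u_\theta(x)$ is invertible for every $x\in Q$;
2. for some interior point $x_0$ of $Q$ and some $\xi_0\in\mathbb R^r\setminus\{0\}$, the map $\theta\mapsto(\nabla_x(\xi_0\cdot u_\theta)(x_0),u_\theta(x_0))$ has invertible differential.

**Assumption 3.** Constant fields solve the equation.

**Remark.** Assumption 1 combines a stability estimate with interior regularity. Assumption 2 says that the value and one gradient of a solution can be varied freely at a point.

We recall two standard bounds.

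**Proposition 1 (Dudley's bound; see [26]).** Let a class $\mathcal F$ contain zero, be uniformly bounded by $B$, and have sup-norm covering numbers $\mathcal N(\tau)$. For $n$ samples from any $P$,
$$\mathbb E\sup_{f\in\mathcal F}|\hat P_nf-Pf|\le Cn^{-1/2}\int_0^B\sqrt{\log\mathcal N(\tau)}\,d\tau.$$

**Proposition 2 (Dyadic transport bound; see [27]).** Let a probability measure $P$ on $[-1,1]^D$ charge $N_\tau$ dyadic cubes of side $\tau$. For $0<\tau_0\le1$, summing over dyadic scales,
$$\mathbb E\,\mathbf{Wass}_1(P,\hat P_n)\le C\tau_0+C\sum_{\tau\ge\tau_0}\tau\sqrt{N_\tau/n}.$$
In particular, since $D\ge3$, the left side is always at most $Cn^{-1/D}$.

### 3.1 Comparison of Distances

We first replace generators of small residual by random polynomials.

**Lemma 1.** Under Assumption 1, there is a finite set $\mathcal P$ of polynomial maps $Q\to[-1,1]^r$ with the following properties. Their degree in each variable is at most a polylogarithmic number $J\ge1$. Their coefficients are dyadic rationals with polylogarithmically many binary digits. For every random field $g$, there is a $\mathcal P$-valued $V$ with
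$$\mathcal E(g,V)\le C\sqrt{\mathcal R(g)}+C/n.$$

*Proof.* For $v$ as in Assumption 1, the periodic function $v(\cos t_1,\dots,\cos t_d)$ satisfies derivative bounds of the same form. Integration by parts shows that the Chebyshev coefficients of $v$ are at most $C\exp(-c|k|^{1/s})$. Truncate at degree $J=\lceil C(\log n)^s\rceil$ and round these coefficients to $C\log n$ digits. The uniform error is at most $1/n$. The resulting polynomials form a finite set $\mathcal P$, and their monomial coefficients have $O(J+\log n)$ digits. Let $V$ be the first element of $\mathcal P$ nearest to $g(\cdot,z)$ in $L^1(Q)$. The bound follows from Assumption 1 and the Cauchy–Schwarz inequality. ∎

For random polynomials, the joint distance controls the pointwise laws.

**Lemma 2.** If $V,V'$ are $\mathcal P$-valued, then $\mathcal E(V,V')\lesssim\mathbf{Wass}_1(P_V,P_{V'})+1/n$.

*Proof.* We bound the integral over $Q^-=[-1,0]^d$. The other orthants are treated by reflection. Choose a measurable $f(x,y)$, bounded by $C$ and 1-Lipschitz in $y\in\mathbb R^r$, such that for every $x$
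$$\mathbf{Wass}_1(\mathrm{Law}\,V(x),\mathrm{Law}\,V'(x))\le\mathbb Ef(x,V(x))-\mathbb Ef(x,V'(x))+1/n.$$
One can select $f(x,\cdot)$ from a finite net of Lipschitz functions.

Let $\vartheta$ be a real Schwartz function of integral one, with Fourier transform supported in the unit ball. Let $f^{(K)}$ be the convolution of $f$ in $y$ with $K^r\vartheta(K\cdot)$. Put $f_1=f^{(1)}$, and $f_K=f^{(K)}-f^{(K/2)}$ for the powers of two $2\le K\le n$. Then $|f-\sum_Kf_K|\le C/n$. Each $f_K$ is 2-Lipschitz in $y$ and bounded by $C/K$. Being band-limited, it extends to an entire function of $y$ with
$$|f_K(x,y)|\le CK^{-1}e^{K|\mathrm{Im}\,y|}.$$

By Bernstein's ellipse inequality, every $p\in\mathcal P$ is bounded by $C$ when each coordinate is within complex distance $J^{-2}$ of $[-1,1]$. Within half that distance, Cauchy's estimate gives $|\nabla p|\le CJ^2$. Put $\ell=1/(6KJ^2)$. The function $t\mapsto f_K(x,p(x+\ell t))$ is then holomorphic and bounded by $C$ on the polydisc $|t_i|\le3$. On $[0,1]^d$ it is therefore within $C3^{-q}$ of a polynomial of degree $q$ in each variable. We take $q=\lceil3\log n\rceil$.

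Markov's polynomial inequality gives
$$\|\pi\|_{L^\infty[0,1]}^2\le Cq^4\int_0^1\pi(t)^2\,t(1-t)\,dt\qquad(\deg\pi\le q).$$
Let $\pi_*$ represent evaluation at $0$ in this weighted inner product, and put $k(t)=t(1-t)\pi_*(t)$ on $[0,1]$, with $k=0$ elsewhere. Then $\int k\pi=\pi(0)$ for $\deg\pi\le q$, and both $\|k\|_\infty$ and $\mathrm{Lip}(k)$ are at most $Cq^6$. With $\mathbf k(t)=\prod_ik(t_i)$ we obtain
$$\Big|f_K(x,p(x))-\int\mathbf k(t)f_K(x,p(x+\ell t))\,dt\Big|\le Cn^{-2}.$$
Define
$$\tilde f_K(x',y)=\int_{Q^-}\ell^{-d}\,\mathbf k\Big(\frac{x'-x}{\ell}\Big)f_K(x,y)\,dx.$$
For every $p\in\mathcal P$, the integrals $\int_{Q^-}f_K(x,p(x))dx$ and $\int_Q\tilde f_K(x',p(x'))dx'$ differ by at most $Cn^{-2}$. The joint Lipschitz constant of $\tilde f_K$ is at most $Cq^C(1+(K\ell)^{-1})$, which is polylogarithmic. Take expectations with $p=V$ and $p=V'$, and sum over $K$. ∎

Next we decompose the joint distance by scales. Let
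$$H(t)=\big(1-\max(0,t_1,\dots,t_D)+\min(0,t_1,\dots,t_D)\big)_+.$$
For a dyadic scale $h$ and a vertex $v\in\mathbb G_h=h\mathbb Z^D\cap[-1,1]^D$, put $H_{h,v}(w)=hH((w-v)/h)$. This function vanishes outside $v+(-h,h)^D$. For probability measures $P,P'$ on $[-1,1]^D$, set
$$S_h(P,P')=\sum_{v\in\mathbb G_h}|(P-P')H_{h,v}|.$$

**Lemma 3.** We have $S_h\le2h$. For $0<h_*\le1$,
$$\mathbf{Wass}_1(P,P')\le Ch_*+C\sum_{h\ge h_*}S_h(P,P').$$

*Proof.* The functions $H_{h,v}/h$ are the nodal basis of the Freudenthal triangulation, cut out by the hyperplanes $w_i\in h\mathbb Z$ and $w_i-w_j\in h\mathbb Z$. They sum to one, which gives the first claim. Let $f$ be 1-Lipschitz with $f(0)=0$, and let $I_hf$ be its interpolant. Then $|f-I_hf|\le Ch$. The triangulations are nested, so $I_hf-I_{2h}f$ is a combination of the $H_{h,v}$ with coefficients bounded by $C$. The same holds for $I_1f$ at scale one. Telescoping proves the second claim. ∎

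A *Boolean program* has one-bit registers and performs AND, OR and NOT instructions. The link between such gates and max–min networks is known [29]. The next lemma uses it on continuous inputs while respecting the norm constraints.

**Lemma 4.** Let $E\subset\mathbb G_h$ lie in one residue class modulo $4h\mathbb Z^D$. Suppose a Boolean program with $S$ registers and $T$ instructions decides whether $v\in E$ from the binary digits of $v/h$. Then, on $[-1,1]^D$, the function $\frac12\sum_{v\in E}H_{h,v}$ is a GroupSort network of width $C(S+\log(2/h))$ and depth $C(T+\log(2/h))$.

*Proof.* Let $v^0\in\{0,h,2h,3h\}^D$ represent the class. For each coordinate, start from $s_{i,0}=w_i-v_i^0+h+8\in[0,16]$ and compute
$$\beta_{i,k}=s_{i,k-1}-2^{4-k},\qquad s_{i,k}=\min(s_{i,k-1},2^{5-k}-s_{i,k-1})$$
for $1\le k\le k_*$, where $2^{4-k_*}=2h$. These are register instructions, and $s_{i,k}=\mathrm{dist}(s_{i,0},2^{5-k}\mathbb Z)$. Put
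$$\eta(w)=\min_i\mathrm{dist}(s_{i,0},2h\mathbb Z)\le1.$$
Each $|\beta_{i,k}|$ is the distance from $s_{i,0}$ to the odd multiples of $2^{4-k}$, so it is at least $\eta(w)$. When $\eta(w)>0$, the signs of $\beta_{i,1},\dots,\beta_{i,k_*}$ form the Gray code of $\lfloor s_{i,0}/2h\rfloor$. With $O(k_*)$ additional instructions and registers, the given program can thus decide from these signs whether $w\in v+(-h,h)^D$ for some $v\in E$.

Run this program on the real numbers $\beta_{i,k}$. Replace AND, OR and NOT by minimum, maximum and negation, and Boolean constants by $\pm1$. By induction, every value has the correct sign and absolute value at least $\eta(w)$. Denote the output by $o(w)$.

Let $t_i=s_{i,k_*}-h$ and $G(w)=\frac h2H(t/h)$. Because of the factor $\frac12$, the function $G$ is computed by $O(D)$ register instructions. It satisfies $0\le G\le\eta/2$. On the cube around a vertex $v$ of our residue class, $t=w-v$ and so $G=\frac12H_{h,v}$. Hence $\max(0,\min(G,o))$ is the required function. This includes the points with $\eta=0$, where both functions vanish. ∎

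The next lemma is the main step. It uses Maurey's sampling argument, familiar from approximation by shallow networks [5, 16], to compress the signs of the terms in $S_h$. For an even integer $\Lambda$, write
$$\mathcal F_N=\mathcal F_{GS}(\Lambda,\Lambda N),\qquad \mathcal F_{N,h}=\{\max(-h,\min(h,f)):f\in\mathcal F_N\}.$$

**Lemma 5.** There is a polylogarithmic $\Lambda$ with the following property. Let $V,V'$ be $\mathcal P$-valued, let $h\ge1/n$ be a dyadic scale, and let $1\le N\le n$. For both $\mathcal F=\mathcal F_N$ and $\mathcal F=\mathcal F_{N,h}$,
$$S_h(P_V,P_{V'})\le C\,d_{\mathcal F}(P_V,P_{V'})+C\,h^{1-r/2}N^{-1/2}\,\mathbf 1\{N<h^{-D}\}.$$

*Proof.* Put $c_v=(P_V-P_{V'})H_{h,v}$. We construct numbers $\hat c_v$ such that $\sum_v|c_v-\hat c_v|$ is bounded by the last term of the lemma. The sign of $\hat c_v$ will be computed by a Boolean program with polylogarithmically many registers and $\lesssim N$ instructions.

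If $N\ge h^{-D}$, take $\hat c_v=c_v$. There are at most $3^DN$ vertices, and the program compares its input in turn with every vertex for which $c_v\ge0$.

Otherwise, write $v=(v_x,v_y)$. For $T\in[-1,1]^d$ and $p\in\mathcal P$, define
$$\zeta_v(T,p)=h^d\,\mathbf 1_Q(v_x+hT)\,H_{h,v}\big(v_x+hT,\,p(v_x+hT)\big).$$
If $T$ is uniform and independent of $V$, then $\mathbb E\zeta_v(T,V)=P_VH_{h,v}$. For each $v_x$, at most $2^r$ choices of $v_y$ give a nonzero value, and each value is at most $h^{d+1}$. Thus $\sum_v\zeta_v^2\le Ch^{d+2}$. Draw $N$ independent triples $(T_i,V_i,V_i')$ and set
$$\hat c_v=\frac1N\sum_{i=1}^N\big(\zeta_v(T_i,V_i)-\zeta_v(T_i,V_i')\big).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_v|\hat c_v-c_v|\le C\big(h^{-D}h^{d+2}/N\big)^{1/2}=Ch^{1-r/2}N^{-1/2}.$$

Fix a realization that satisfies this bound. Round the $T_i$ to $C\log n$ binary digits without changing the signs of their coordinates. The indicators are unchanged, and $|\nabla p|\le CJ^2$ on $Q$. The total additional error is therefore at most $1/n\le h^{1-r/2}N^{-1/2}$.

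Each summand of $N\hat c_v$ can now be evaluated exactly from $v$. This takes polylogarithmically many additions, multiplications and comparisons of dyadic rationals of polylogarithmic length. The triples are written into the instructions, and only $v$ and a running sum are retained between summands. This gives the required program.

In both cases,
$$S_h\le\sum_{\hat c_v\ge0}c_v-\sum_{\hat c_v<0}c_v+2\sum_v|c_v-\hat c_v|.$$
Split the first two sums into the $4^D$ residue classes. By Lemma 4, each piece equals $\pm2(P_V-P_{V'})f$ for some $f\in\mathcal F_N$ with $0\le f\le h$ on $[-1,1]^D$. Clipping does not change $f$ there, so each piece is at most $2d_{\mathcal F}(P_V,P_{V'})$. ∎

### 3.2 Generalization Error

We fix $\Lambda$ as in Lemma 5.

**Lemma 6.** For samples from any $P$ on $[-1,1]^D$, and for $N\le n$ and $1/n\le h\le1$,
$$\mathbb E\,d_{\mathcal F_N}(P,\hat P_n)\lesssim N^{\frac12-\frac1D}n^{-\frac12},\qquad \mathbb E\,d_{\mathcal F_{N,h}}(P,\hat P_n)\lesssim h\sqrt{N/n}.$$

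*Proof.* The biases are unbounded, so we first reparametrize. Subtract from every neuron its value at $w=0$. The centered values are bounded by $\sqrt D$ on the cube. A sorting unit with centered inputs $a_1,a_2$ has centered outputs
$$\max(a_1+t,a_2)-\max(t,0),\qquad\min(a_1+t,a_2)-\min(t,0)$$
for some $t\in\mathbb R$. Truncating $t$ to $[-2\sqrt D,2\sqrt D]$ changes neither output. Both are 1-Lipschitz in $(a_1,a_2)$ for the maximum norm and 2-Lipschitz in $t$.

Thus $f-f(0)$ depends on at most $Cp$ bounded parameters, where $p=\Lambda^3N$. Between two admissible parameter vectors at maximum distance $\tau$, it changes by at most $Cp\tau$. Centered 1-Lipschitz functions have metric entropy at most $C\tau^{-D}$ [26]. So the centered class satisfies
$$\log\mathcal N(\tau)\le C\min\{p\log(Cp/\tau),\ \tau^{-D}\}.$$
Apply Proposition 1 and split the integral at $p^{-1/D}$. Since $D\ge3$, this gives the first bound. For the clipped class, $f(0)$ is one more parameter, which may be restricted to a bounded interval. Proposition 1 with $B=h$ gives the second bound. ∎

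**Theorem 1 (Moderate discriminators).** Suppose that Assumption 1 holds, that $\lambda\ge\sqrt n$, and that $\tilde g$ is trained against $\mathcal F$. The following bounds hold uniformly over random solutions $U$.

(a) If $\mathcal F=\mathcal F_{GS}(\Lambda,\Lambda N)$ with $1\le N\le n$, then
$$\mathbb E\,\mathcal E(\tilde g,U)\lesssim N^{-\frac{d+2}{2D}}+N^{-\frac1r}+N^{\frac12-\frac1D}n^{-\frac12}.$$
For $r\le2$ and $N=\lceil n^{D/(2d+r)}\rceil$, this gives $\mathbb E\,\mathcal E(\tilde g,U)\lesssim\varepsilon_n$.

(b) For any $r$, let $\mathcal F$ be the union of the classes $\mathcal F_{N_h,h}$ over dyadic scales $h\ge n^{-1/r}$, where
$$N_h=\big\lceil\min(h^{-D},h^{-r/2}\sqrt n)\big\rceil.$$
Then $\mathbb E\,\mathcal E(\tilde g,U)\lesssim\varepsilon_n$.

*Proof.* Put $\Delta=d_{\mathcal F}(P_U,\hat P_n)$. Taking $U'=U$ in (2) gives
$$d_{\mathcal F}(P_{\tilde g},P_U)+\lambda\mathcal R(\tilde g)\le2\Delta+\delta.$$
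Also $\sqrt{\mathcal R}\le\lambda\mathcal R+n^{-1/2}$. With the data fixed, let $V,V'$ be the random polynomials that Lemma 1 associates with $\tilde g,U$. Then
$$\mathcal E(\tilde g,V)+\mathcal E(U,V')+d_{\mathcal F}(P_V,P_{V'})\le C(\Delta+\delta+n^{-1/2}).$$
Lemmas 2, 3 and 5 now give
$$\mathcal E(\tilde g,U)\lesssim\Delta+\delta+n^{-1/2}+h_*+\max_{h\ge h_*}B_h, \tag{3}$$
where
$$B_h=\min(h,h^{1-r/2}N^{-1/2})\,\mathbf 1\{N<h^{-D}\}.$$
Here $h_*=1/n$ in (a). In (b), $h_*=n^{-1/r}$ and $N=N_h\le n$.

(a) If $r\le2$, then $B_h\le N^{-(1-r/2)/D-1/2}=N^{-(d+2)/(2D)}$. If $r>2$, then $B_h\le N^{-1/r}$. Lemma 6 bounds $\mathbb E\Delta$, which proves the inequality. For $r\le2$, its second term is at most its first, and the stated $N$ balances the first and third.

(b) Put
$$e(h)=\min\big(h^{1-D/2}n^{-1/2},\ h^{1-r/4}n^{-1/4}\big).$$
The choice of $N_h$ gives $B_h\le e(h)$ and $h\sqrt{N_h/n}\le Ce(h)$. Lemma 6 then gives $\mathbb E\Delta\lesssim\max_he(h)$. The two expressions defining $e$ agree at $h_0=n^{-1/(2d+r)}$. The function $e$ decreases on $[h_0,1]$ and is monotone on $[h_*,h_0]$. Its maximum is therefore
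$$e(h_0)\vee e(h_*)=h_0^{1+d/2}\vee n^{-1/r}=\varepsilon_n.$$
Substitute this in (3). ∎

The rate cannot be improved, except for the logarithms.

**Theorem 2 (Minimax lower bound).** Under Assumption 2, every estimator $(\hat\mu_x)_{x\in Q}$ of the pointwise laws satisfies
$$\sup_U\ \mathbb E\int_Q\mathbf{Wass}_1(\hat\mu_x,\mathrm{Law}\,U(x))\,dx\ge c\,\varepsilon_n.$$

The proof is in Appendix B.

### 3.3 Strong Discriminators

We now show that the exact Wasserstein distance can prefer a wrong solution to the true one.

**Lemma 7.** Under Assumption 3, there are $c_1,C_1>0$ such that for every large $n$ there exist random solutions $U,U_0$ with the following property. For data drawn from $P_U$, with probability at least $4/5$,
$$\mathbf{Wass}_1(P_{U_0},\hat P_n)\le C_1n^{-1/D},\qquad \mathbf{Wass}_1(P_U,\hat P_n)\ge\mathbf{Wass}_1(P_{U_0},\hat P_n)+c_1n^{-1/D}.$$

*Proof.* Fix a large constant $A_0$. In this proof, the constants $C$ do not depend on $A_0$.

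*Step 1: the two solutions.* For a small dyadic scale $h_1$, divide $[-\frac14,\frac14]^r$ into $M=(2h_1)^{-r}$ cubes of side $h_1$. Let $U_0$ be constant in $x$ and uniformly distributed on their centers. Its law $P_0=P_{U_0}$ is carried by $M$ parallel copies of $Q$, which we call *sheets*. Put
$$h=(M/n)^{1/d},\qquad A=h_1/h.$$
Doubling $h_1$ multiplies $A$ by $2^{D/d}$, so we can arrange $A_0\le A\le2^DA_0$. Then $h=(2A)^{-r/D}n^{-1/D}$ is of order $n^{-1/D}$.

Let $w_1,\dots,w_n$ be samples from $P_0$, with empirical measure $\hat P_0$. Apply Proposition 2 with $\tau_0=h$. For $h\le\tau\le h_1$ we have $N_\tau\le CM\tau^{-d}$, so each term is at most $C\tau(h/\tau)^{d/2}\le Ch$. For $\tau\ge h_1$ we use $N_\tau\le C\tau^{-D}$, and the terms sum geometrically to at most $Ch$. Hence
$$\mathbb E\,\mathbf{Wass}_1(P_0,\hat P_0)\le Ch\log A.$$

From now on, **all lengths are measured in units of $h$**. Distinct sheets are at least $A$ apart, and $P_0$ has density $2^{-d}/n$ on each sheet. Choose $L=C\log A$ so that $\mathbf{Wass}_1(P_0,\hat P_0)\le L$ with probability at least $9/10$. Set
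$$R=L^4,\qquad t=L^{-6}R^{-4d},\qquad a=t/10.$$
For large $A_0$ we have $5R<A$. Write $\ell_{ij}=|w_i-w_j|$. Integrating over a ball in one sheet and using Markov's inequality, we find that with probability at least $4/5$ both
$$\mathbf{Wass}_1(P_0,\hat P_0)\le L,\qquad \frac1n\sum_{i\ne j}\ell_{ij}^{-1/2}\mathbf 1\{\ell_{ij}<5R\}\le CR^d. \tag{4}$$

Let $\mathbf e\in\mathbb R^D$ be a unit vector normal to the sheets. Define $U$ by shifting $U_0$ by $\pm a$ in this direction, with an independent fair sign. Its samples are $z_i=w_i+\sigma_ia\mathbf e$, with $\sigma_i=\pm1$. We fix any data satisfying (4).

*Step 2: an auxiliary transport problem.* For $w$ on a sheet, put
$$c_i(w)=|w-w_i|-2a\,\mathbf 1\{w\text{ and }w_i\text{ lie on different sheets}\}\ \ge\tfrac12|w-w_i|.$$
Let $(w,I)$ be an optimal coupling, for this cost, of $P_0$ and the uniform law on $\{1,\dots,n\}$. Write $\mathsf P,\mathsf E$ for probability and expectation under this coupling, and $C_*\le L$ for its cost. By Kantorovich duality, there are numbers $\psi_i$ such that
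$$\varphi(w)=\min_i\big(c_i(w)+\psi_i\big)$$
is attained at $i=I$ almost surely, and $C_*=\mathsf E\varphi(w)-\frac1n\sum_i\psi_i$.

Put $\rho=|w-w_I|$ and $\kappa=\mathsf E\rho^{-1}$. Then
$$\mathsf E\rho\le2L,\qquad\kappa\ge1/(2L). \tag{5}$$
For $\tau\le1$, the balls of radius $\tau$ around the $w_i$ have total $P_0$-mass at most $C\tau^d$. Hence $\mathsf P(\rho\le\tau)\le C\tau^2$ for all $\tau>0$. For every event $E$, it follows that
$$\mathsf E[\mathbf 1_E/\rho]\le\int_0^\infty\min(\mathsf P(E),Cy^{-2})\,dy\le C\,\mathsf P(E)^{1/2}. \tag{6}$$

*Step 3: near ties are rare.* Let $\mathrm{gap}(w)$ be the difference between the two smallest of the $n$ numbers $c_i(w)+\psi_i$. We claim that
$$\mathsf P(\rho\le R,\ \mathrm{gap}(w)\le t)\le CR^{2d}\sqrt t=CL^{-3}. \tag{7}$$
Suppose this event occurs and $I=j$. Then $w=w_j+(x,0)$ with $x\in\mathbb R^d$ and $|x|\le R$. The numbers
$$q_i(x)=c_i(w_j+(x,0))+\psi_i-|x|-\psi_j,\qquad i\ne j,$$
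are nonnegative, and one of them is at most $t$. We bound the volume of such $x$ in two cases.

Suppose first that this index has $\ell_{ij}\ge5R$. Then $q(x)\in[0,t]$, where $q$ is the minimum of $q_i$ over all indices with $\ell_{ij}\ge5R$. Consider the region $|x|\le R$, $x_1^2\le|x|^2/2$. It meets each line parallel to the first axis in an interval, and in this region
$$\partial_1^2|x|\ge\frac1{2R},\qquad\partial_1^2c_i\le\frac1{4R}.$$
So $q+x_1^2/(8R)$ is concave on each such interval, being a minimum of concave functions. If $y_1<y_2<y_3$ are three points of the interval at which $q\in[0,t]$, then
$$(y_2-y_1)(y_3-y_2)\le8Rt.$$
These points therefore form a set of length at most $C\sqrt{Rt}$. The same argument applies to the second axis, and the two regions cover the ball. This case contributes volume at most $CR^d\sqrt t$.

Suppose next that $\ell=\ell_{ij}<5R$, so that $w_i$ lies on the same sheet as $w_j$. On the sphere $|x|=y$, the condition $0\le q_i\le t$ confines $|w-w_i|\le6R$ to an interval of length $t$. We have
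$$|w-w_i|^2=y^2+\ell^2-2y\ell\cos\alpha,$$
where $\alpha$ is the angle between $w-w_j$ and $w_i-w_j$. Thus $\cos\alpha$ lies in an interval of length at most $6Rt/(y\ell)$. Since $d\ge2$, this describes a fraction at most $C\sqrt{Rt/(y\ell)}$ of the sphere. Integration over $y\le R$ gives volume at most $CR^d\sqrt{t/\ell}$.

Multiply these volumes by $2^{-d}/n$, sum over the indices, and use (4). This proves (7).

Let $G=\{t\le\rho\le R,\ \mathrm{gap}(w)>t\}$. By (5), (7) and the bound on $\mathsf P(\rho\le t)$, we have $\mathsf P(G^c)\le CL^{-3}$. For large $A_0$, (5) and (6) then give
$$\mathsf E[\mathbf 1_G/\rho]\ge\kappa-CL^{-3/2}\ge0.9\,\kappa. \tag{8}$$

*Step 4: the cost of the true solution.* The function $f(z)=\min_i(|z-z_i|+\psi_i)$ is 1-Lipschitz, and $f(z_i)\le\psi_i$. Let $z=w+\sigma_0a\mathbf e$, where $\sigma_0$ is a fair sign independent of $(w,I)$. Then $z$ has law $P_U$.

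For every $i$ we have $|z-z_i|\ge c_i(w)$. This follows from Pythagoras' theorem if $w$ and $w_i$ share a sheet, and from the triangle inequality otherwise. Hence $f(z)\ge\varphi(w)$.

On $G\cap\{\sigma_0\ne\sigma_I\}$, every term of the minimum with $i\ne I$ exceeds $\varphi(w)+t$. The term $i=I$ exceeds $\varphi(w)$ by $\sqrt{\rho^2+4a^2}-\rho<t$. Since $\rho\ge10a$, on this event
$$f(z)-\varphi(w)=\sqrt{\rho^2+4a^2}-\rho\ge\frac{4a^2}{2\rho+2a}\ge\frac{1.8\,a^2}{\rho}.$$
Using $f$ as a test function and applying (8), we obtain
$$\mathbf{Wass}_1(P_U,\hat P_n)\ge C_*+0.81\,a^2\kappa.$$

*Step 5: the cost of the wrong solution.* Transport $w$ to $z_I$. If $w$ and $w_I$ share a sheet, the cost is $\sqrt{\rho^2+a^2}\le c_I(w)+a^2/(2\rho)$. Otherwise it is at most $c_I(w)+3a$, and by (5) this happens with probability at most $2L/A$. Therefore
$$\mathbf{Wass}_1(P_0,\hat P_n)\le C_*+0.5\,a^2\kappa+6aL/A.$$
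The number $1/a$ is polynomial in $\log A$. So for large $A_0$, the last term is at most $0.01\,a^2\kappa$. The two distances thus differ by at least $0.3\,a^2\kappa\ge a^2/(7L)$. Also $\mathbf{Wass}_1(P_0,\hat P_n)\le L+a$ by (4). Returning to the original units proves the lemma. ∎

**Theorem 3 (Strong discriminators).** Suppose that Assumption 3 holds. There is a constant $C_2$ with the following property. Let $\mathcal F$ be either the class of all 1-Lipschitz functions, or $\mathcal F_{GS}(W_f,D_f)$ with $W_f\ge C_2$ and $D_f\ge C_2n$. Then for every $\lambda\ge0$ and every trained generator,
$$c\,n^{-\frac1{d+r}}\le\sup_U\ \mathbb E\,\mathbf{Wass}_1(P_{\tilde g},P_U)\le C\,n^{-\frac1{d+r}}.$$
In particular, $\sup_U\mathbb E\,\mathcal E(\tilde g,U)\ge c\,n^{-1/(d+r)}$.

*Proof.* Put $\eta=\min(1,c_1/(2C_1))$. Choose a symmetric set of unit vectors $\nu_1,\dots,\nu_k$ such that the norm $\|z\|_*=\max_l\nu_l\cdot z$ satisfies $|z|\le(1+\eta)\|z\|_*$. The number $k$ is a constant.

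Let $z_1,\dots,z_n$ be the data, and let $P$ be any law on $[-1,1]^D$. The dual transport problem from $P$ to $\hat P_n$ for the norm $\|\cdot\|_*$ has a maximizer of the form
$$z\mapsto\min_{i\le n}\big(\|z-z_i\|_*+\psi_i\big).$$
Indeed, if $f$ is any maximizer and $\psi_i=f(z_i)$, this function dominates $f$ and agrees with it on the data. It is computed by a register program with $k+2$ registers and $(k+1)n$ instructions. Hence, for large $C_2$,
$$\mathbf{Wass}_1(P,\hat P_n)\le(1+\eta)\,d_{\mathcal F}(P,\hat P_n).$$
By (2), every random solution $U'$ then satisfies
$$\mathbf{Wass}_1(P_{\tilde g},\hat P_n)\le(1+\eta)\,\mathbf{Wass}_1(P_{U'},\hat P_n)+2\delta. \tag{9}$$
The upper bound follows from (9) with $U'=U$, the triangle inequality and Proposition 2.

For the lower bound, take $U,U_0$ from Lemma 7 and use (9) with $U'=U_0$. With probability at least $4/5$,
$$\mathbf{Wass}_1(P_{\tilde g},P_U)\ge\mathbf{Wass}_1(P_U,\hat P_n)-\mathbf{Wass}_1(P_{\tilde g},\hat P_n)\ge\tfrac12c_1n^{-1/D}-2\delta.$$
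Finally, $\mathbb E\delta\le n^{-1/2}=o(n^{-1/D})$ because $D\ge3$. ∎

### 3.4 Discussion

**The effect of the discriminator.** For all $d\ge2$ and $r\ge1$, the rate $\varepsilon_n$ is polynomially smaller than $n^{-1/(d+r)}$. Theorems 1 and 3 therefore show that enlarging the discriminator class can increase the worst-case error by a power of $n$. This is consistent with the main bound of [10], which is slower than both rates.

The loss is not caused by a generator that memorizes the data. The lower bound uses only a comparison with $U_0$. It persists if the generator is restricted to exact solutions that are constant in $x$. The cause is that the data are sparse within each sheet, so transport is cheaper when two nearby values of the solution are merged.

**The effect of the equation.** The physics-informed term cannot be removed from Theorem 1. Laws carried by graphs of rapidly oscillating smooth functions are weakly dense among laws with uniform $x$-marginal. So for $\lambda=0$ there are trained generators that ignore $z$. They report no uncertainty, and their error $\mathcal E$ stays bounded away from zero for any fixed $U$ that is not deterministic on $Q$.

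## 4 Examples

We verify the assumptions for three equations. Assumption 3 is immediate for each of them. Fix a cube $Q_1$ with $Q\subset\mathrm{int}\,Q_1$ and $\bar Q_1\subset\Omega$, and let $e_1$ be the first basis vector of $\mathbb R^r$.

### 4.1 Laplace Equation

Consider $\Delta u=0$ with $r$ components. Given a field $u$, let $v$ be harmonic in $Q_1$ with the same boundary values. The maximum principle keeps $v$ in $[-\frac12,\frac12]^r$. The energy estimate and Poincaré's inequality give
$$\|u-v\|_{L^2(Q_1)}\le C\|\Delta u\|_{L^2(Q_1)}.$$
The interior derivative estimates for harmonic functions then give Assumption 1 with $s=1$. The family $u_\theta=\theta''+(\theta'\cdot x)e_1$ satisfies Assumption 2 with $\xi_0=e_1$.

### 4.2 Heat Equation

Consider $u_t=\nu\Delta u$ in the variables $(x_1,\dots,x_{d-1},t)$, with $\nu>0$. Let $v$ be the solution that agrees with $u$ on the parabolic boundary of $Q_1$. The maximum principle, the energy estimate and the interior estimates for caloric functions give Assumption 1 with $s=2$. For Assumption 2, take
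$$u_\theta=\theta''+(\theta'\cdot\Phi)e_1,\qquad\Phi=\Big(x_1,\dots,x_{d-1},\ t+\frac{x_1^2}{2\nu}\Big).$$
The components of $\Phi$ solve the equation, and its Jacobian determinant is one.

### 4.3 Burgers Equation

Consider $\mathcal Lu=u_t+uu_x-\nu u_{xx}=0$ with fixed $\nu>0$, so that $d=2$ and $r=1$. Given a field $u$, let $v$ be the solution with the same data on the parabolic boundary of $Q_1$. It exists in the energy class, is smooth inside, and satisfies $|v|\le\frac12$ [14]. For $y=u-v$,
$$\frac12\frac d{dt}\|y\|_2^2+\nu\|y_x\|_2^2=\int\frac{u+v}2\,y\,y_x\,dx+\int y\,\mathcal Lu\,dx.$$
The inequalities of Young and Gronwall give $\|y\|_{L^2(Q_1)}\le C\|\mathcal Lu\|_{L^2(Q_1)}$.

By the Cole–Hopf transformation, $v=-2\nu\phi_x/\phi$ for a positive caloric function $\phi$, normalized by $\phi(0,0)=1$. It satisfies
$$\partial_x\log\phi=-\frac v{2\nu},\qquad\partial_t\log\phi=\frac{v^2}{4\nu}-\frac{v_x}2.$$
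The first identity bounds the spatial oscillation of $\log\phi$. The second, integrated in $x$, bounds the time derivative of its spatial mean. Hence $c\le\phi\le C$. The derivative bounds with $s=2$ hold for $\phi$ and pass to the quotient $v$. This proves Assumption 1.

For Assumption 2, take $u_\theta=-2\nu\,\partial_x\log\phi_\theta$ with
$$\phi_\theta=1+\theta''x+\theta_1'(x^2+2\nu t)+\theta_2'(x^3+6\nu xt).$$
Its linearization at $\theta=0$ is $-2\nu\big(\theta''+2\theta_1'x+\theta_2'(3x^2+6\nu t)\big)$, and both conditions follow.

Thus the minimax rate for the viscous Burgers equation is $n^{-2/5}$ up to logarithms, while WGAN-PINNs with the exact Wasserstein distance has worst-case rate $n^{-1/3}$.

## 5 Conclusion

We determined how much a smoothing equation can help a Wasserstein GAN that sees one interior value per realization. The optimal rate is (1), up to logarithms, and suitably sized GroupSort discriminators attain it. Once the discriminator is large enough to solve the transport problem to the data, the worst-case rate returns to that of the empirical measure.

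Three questions remain. We do not know the exact worst-case error between the optimal depth and depth $Cn$. We do not know whether clipping is necessary for $r\ge3$. It is also open whether a gradient method can reach the optimal rate.

## Appendix A. Tanh Networks Provide Trained Generators

Fix $n$, $\lambda$ and $\eta>0$, and let $z$ be uniform on $[0,1]$. The laws $P_U$ lie in a compact Wasserstein space, so finitely many of them form an $\eta$-net. Consider one member $P_U$ of this net. By the law of large numbers, it is within $\eta$ of the uniform mixture of finitely many solutions $u_1,\dots,u_M$.

Let $\beta_1,\dots,\beta_M$ be a smooth partition of unity that agrees with the indicators of $M$ equal intervals outside a set of measure $\eta'$. Put
$$G(x,z)=(1-\eta')\sum_j\beta_j(z)u_j(x).$$
As $\eta'\to0$, the residual of $G$ stays bounded and tends to zero in measure. Tanh networks with one hidden layer approximate smooth functions uniformly on compact sets, together with any finite number of derivatives [18, Theorem 4.1]. So some network $g$, with values in $[-\frac12,\frac12]^r$, satisfies
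$$\mathbf{Wass}_1(P_g,P_U)+\lambda\mathcal R(g)\le3\eta.$$

Let $\mathcal G$ consist of the networks with values in $[-\frac12,\frac12]^r$ on $\bar\Omega\times[0,1]$, whose width and parameter bound are large enough to include these finitely many networks. A minimizer over $\mathcal G$ satisfies the first inequality in (2) with $\delta=4\eta$.

If the expectations over generator inputs are sampled, $\delta$ increases by at most twice the uniform error of the sampled loss. The class $\mathcal G$ has compact parameter set and is uniformly Lipschitz. By the uniform law of large numbers, the expectation of this error tends to zero, uniformly in the data. Taking $\eta=n^{-1/2}/8$ and enough synthetic samples proves (2).

## Appendix B. Proof of Theorem 2

We use three known results.

* **Hörmander's bound [13].** Let $\Phi$ be real and smooth, and let $\chi\in C_c^\infty(\mathbb R^D\times\mathbb R^D)$. If $\det\partial_w\partial_\theta\Phi\ne0$ on the support of $\chi$, then the operator $f\mapsto\int e^{-iK\Phi(w,\theta)}\chi(w,\theta)f(\theta)\,d\theta$ has $L^2$ norm at most $CK^{-D/2}$ for $K\ge1$.
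* **Talagrand's inequality [23].** If $F$ is convex and $B$-Lipschitz on $\mathbb R^M$, and $\omega$ is uniform on $\{\pm1\}^M$, then $\mathbb P(|F(\omega)-\mathbb EF|\ge y)\le Ce^{-cy^2/B^2}$.
* **Fano's inequality (see [9]).** Let an event have probability $p$ under the joint law of a parameter and the data, and probability $p'<1$ under the product of the marginals. If their mutual information is $\mathcal I$, then $p\le(\mathcal I+\log2)/\log(1/p')$.

*Step 1: the family of laws.* Put $\Phi((x,\xi),\theta)=\xi\cdot u_\theta(x)$. By Assumption 2, at $((x_0,\xi_0),0)$ its mixed Hessian is invertible and $\zeta_0=\nabla_\theta\Phi\ne0$. Choose a real $\psi\in C_c^\infty((-\frac12,\frac12)^D)$ with $|\psi|\le1$, $\int\psi=0$ and $\hat\psi(\zeta_0)\ne0$.

Next choose a cube $\Theta$ around $0$, a cube $Q'\subset Q$ around $x_0$, and a ball $\Xi$ around $\xi_0$. We take them so small that:

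* the mixed Hessian is invertible and $|\hat\psi(\nabla_\theta\Phi)|\ge c$ on a neighborhood of $Q'\times\Xi\times\Theta$;
* on $\Theta$, the map $\theta''\mapsto u_\theta(x)$ is bi-Lipschitz, uniformly in $\theta'$ and $x\in Q$.

Divide $\Theta$ into $M=|\Theta|K^D$ cubes of side $1/K$ with centers $\theta_j$, and put $\psi_j(\theta)=\psi(K(\theta-\theta_j))$. For $\omega\in\{\pm1\}^M$, let $U_\omega=u_\theta$, where $\theta$ has density
$$|\Theta|^{-1}\Big(1+\sum_j\omega_j\psi_j\Big)\quad\text{on }\Theta.$$
We give $\omega$ the uniform distribution.

*Step 2: information.* Let $t_j(x,\cdot)$ and $t_0(x,\cdot)$ be the densities of the images of $\psi_j\,d\theta$ and $\mathbf 1_\Theta\,d\theta$ under $\theta\mapsto u_\theta(x)$. Changing variables in $\theta''$ and then integrating in $\theta'$ gives
$$|t_j|\le CK^{-d}\quad(j\ge1),\qquad\sum_{j\ge1}|t_j|\le t_0\le C. \tag{10}$$
Consider the $\chi^2$ divergence of $P_{U_\omega}$ from the law obtained with uniform $\theta$. Its mean over $\omega$ is
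$$C\iint_{t_0>0}\frac{\sum_{j\ge1}t_j^2}{t_0}\,dx\,dy\le CK^{-d}.$$
The mutual information between $\omega$ and the data is therefore at most $CnK^{-d}$.

*Step 3: separation.* Choose a nonzero Schwartz function $k$ on $\mathbb R^r$ with $\hat k$ supported in $\Xi$. Put $k_K=K^rk(K\cdot)$ and $s_j(x,\cdot)=k_K*t_j(x,\cdot)$ for $j\ge1$. Let $\mathcal A=Q'\times[-1,1]^r$. By (10),
$$\sum_j|s_j|^2\le CK^{-d}\quad\text{pointwise}. \tag{11}$$
The Fourier transform in $y$ is
$$\hat s_j(x,K\xi)=\hat k(\xi)\int e^{-iK\Phi((x,\xi),\theta)}\psi_j(\theta)\,d\theta.$$
Plancherel's identity and Hörmander's bound give, for every $\omega\in\mathbb R^M$,
$$\Big\|\sum_j\omega_js_j\Big\|_{L^2(\mathcal A)}^2\le CK^{r-D}\Big\|\sum_j\omega_j\psi_j\Big\|_2^2\le CK^{-d-D}|\omega|^2. \tag{12}$$

For $x\in Q'$ and $\xi\in\Xi$, Taylor expansion at $\theta_j$ shows that the oscillatory integral above has modulus
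$$K^{-D}\big(|\hat\psi(\nabla_\theta\Phi)|+O(1/K)\big)\ge cK^{-D}.$$
The part of $s_j$ outside $[-1,1]^r$ is smaller in $L^2$ than any power of $1/K$, because $t_j$ is supported in $[-\frac12,\frac12]^r$. Hence $\|s_j\|_{L^2(\mathcal A)}^2\ge cK^{r-2D}$ for large $K$.

For $q\in L^1(\mathcal A)$, put $F_q(\omega)=\|\sum_j\omega_js_j-q\|_{L^1(\mathcal A)}$. The symmetry of $\omega$, Khintchine's inequality and (11) give
$$\mathbb EF_q\ge\mathbb EF_0\ge c\int_{\mathcal A}\Big(\sum_j|s_j|^2\Big)^{1/2}\ge cK^{d/2}\sum_j\|s_j\|_{L^2(\mathcal A)}^2\ge2c_3K^{-d/2}$$
for some $c_3>0$. The function $F_q$ is convex, and by (12) it is $CK^{-(d+D)/2}$-Lipschitz. Talagrand's inequality gives
$$\sup_q\ \mathbb P\big(F_q(\omega)\le c_3K^{-d/2}\big)\le Ce^{-cK^D}. \tag{13}$$

*Step 4: the first term of $\varepsilon_n$.* Since $\|k_K(\cdot-y)-k_K(\cdot-y')\|_1\le CK|y-y'|$, any two laws $\mu,\mu'$ satisfy
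$$\|k_K*(\mu-\mu')\|_1\le CK\,\mathbf{Wass}_1(\mu,\mu').$$
The error of an estimator under $U_\omega$ is thus at least $cK^{-1}F_q(\omega)$, where $q(x,\cdot)=k_K*(|\Theta|\hat\mu_x-t_0(x,\cdot))$ depends only on the data. By Fano's inequality and (13),
$$\mathbb P\big(F_q(\omega)\le c_3K^{-d/2}\big)\le\frac{CnK^{-d}+\log2}{cK^D-C}.$$
Take $K$ comparable to a sufficiently large multiple of $n^{1/(2d+r)}$. The right side is then at most $\frac12$, so the expected error is at least
$$cK^{-1-d/2}\ge c\,n^{-(d+2)/(4d+2r)}.$$

*Step 5: the second term of $\varepsilon_n$.* This term is needed only for $r\ge5$. Fix $\theta'=0$ and let $\theta''$ have an arbitrary law on its cube. The data can be simulated from $n$ samples of $\theta''$. By the bi-Lipschitz property, the distance $\mathcal E$ between two such random solutions is at least $c$ times the Wasserstein distance between the laws of $\theta''$.

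Replace the estimator by an approximately nearest member of this model. This multiplies its error by at most two, up to an arbitrarily small term, and yields an estimator of the law of $\theta''$. The minimax $\mathbf{Wass}_1$ risk for an arbitrary law on an $r$-dimensional cube is at least $cn^{-1/r}$ [20]. This completes the proof. ∎
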